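# Robust Estimation When the Corruption Rates Are Secret

Claude

*Autonomous unpublished manuscript*

## Abstract

In the heterogeneous contamination model of Chaudhuri, Li and Courtade, every sample has its own corruption rate, and both the statistician and the adversary know these rates. We ask what happens when the adversary knows less. For arbitrary side information, we determine the minimax rate of bounded mean estimation up to universal constants, and those of Gaussian mean estimation and linear regression up to a logarithmic factor. The usual error floor survives exactly when the adversary has a bounded unbiased estimator of the reciprocal of the corruption rate. If the rates are secret and not all equal, the parametric rate is attainable even when most samples are adaptively chosen outliers. For high-dimensional Gaussians, a linear-time estimator then attains the optimal constant. Finally, we let the adversary probe each of $n$ sources $k$ times, with rates spread uniformly above a small minimum $a$. The exponent of the minimax error is then a tail probability of the semicircle law, and it vanishes at $ka=(\log n)/\pi^2$.

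## 1 Introduction

Two limitations are basic to robust statistics. If each sample is an arbitrary outlier with probability $\epsilon$, then no amount of data brings the squared error of mean estimation below order $\epsilon^2$. If $\epsilon\ge 1/2$, a single estimate carries no useful guarantee [1, 2].

Chaudhuri, Li and Courtade [3] recently gave each sample its own known corruption rate $\lambda_i$. With $N(t)=|\{i:\lambda_i\le t\}|$, their bounds are expressed through
$$f(\boldsymbol\lambda,d)=\min_{t\in[0,1]}\Big(\frac d{N(t)}+t^2\Big),$$
which is the error obtained by keeping only the samples below the best threshold. Both limitations persist, with $\min_i\lambda_i$ in place of $\epsilon$.

Heterogeneity raises a question that does not arise with a single rate: *who knows the rates?* In [3] the vector $\boldsymbol\lambda$ is fixed before the outliers are chosen, so each outlier can be tailored to its rate. But reliability scores often come from the statistician's own records. An attacker who has broken into a sensor knows that the attempt succeeded, and need not know how likely it was to succeed. We therefore give each party its own information.

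**Definition 1 ($\mathcal I$-contamination).** An *information structure* $\mathcal I$ consists of $n$ independent triples $(U_i,S_i,B_i)$ with known laws, where $B_i\in\{0,1\}$. An $\mathcal I$-contaminated sample from $P$ is $Z_i=(1-B_i)X_i+B_i\tilde X_i$, $i\le n$, where:

- $X_1,\dots,X_n$ are i.i.d. from $P$ and independent of the triples;
- the outliers $\tilde X_i$ are arbitrary functions of $P$, of all of $(X_j,S_j,B_j)_{j\le n}$, and of independent randomness.

The statistician observes $(Z_i,U_i)_{i\le n}$. The corruption rate of sample $i$ is $\lambda_i=\Pr[B_i=1\mid U_i]$.

Thus $U_i$ is the statistician's score and $S_i$ is the adversary's signal. The adversary remains adaptive, since it sees all the clean data and all the corrupted positions. When every $U_i$ and $S_i$ is constant, we recover the model of [3] and call the rates *public*. When only the $S_i$ are constant, we call the adversary *blind*.

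### 1.1 Our results

We use the classes and risks of [3].

- $\mathcal D_r^b$ is the class of distributions on the Euclidean ball of radius $r$. We write $L(\mathcal I,\mathcal D^b_r)$ for the minimax expected squared error of estimating the mean.
- $\mathcal D_d^{\mathcal N}$ is the class of Gaussians $\mathcal N(\mu,I_d)$. We write $L_{\mathsf{PAC}}(\mathcal I,\mathcal D_d^{\mathcal N})$ for the minimax $4/5$-quantile of the squared error.
- $\mathcal D(\Sigma,\sigma^2)$ is the regression model $W\sim\mathcal N(0,\Sigma)$, $Y\mid W\sim\mathcal N(W^\top\beta,\sigma^2)$, with $\Sigma$ nonsingular. We write $L_{\mathsf{reg}}$ for the minimax $4/5$-quantile of $(\hat\beta-\beta)^\top\Sigma(\hat\beta-\beta)$.

The worst case is over both the distribution and the adversary. The symbols $\lesssim$ and $\simeq$ hide universal constants, and logarithms are natural.

**Definition 2 (Value of a sample).** For $t>0$, let
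$$v_i(t)=\min_{|g|\le 1/t}\mathbb E\big(1-\mathbb E[B_i\,g(S_i)\mid U_i]\big)^2,\qquad V(t)=\sum_{i=1}^nv_i(t),\qquad f(\mathcal I,d)=\inf_{t>0}\Big(\frac d{V(t)}+t^2\Big).$$

Each $v_i$ is nondecreasing with values in $[0,1]$. For public rates, $v_i(t)=(1-\lambda_i/t)_+^2$. Hence $N(t/2)/4\le V(t)\le N(t)$ and $f(\mathcal I,d)\simeq f(\boldsymbol\lambda,d)$.

**Mean Estimation for Bounded Distributions.**

**Theorem 1.** For every information structure, $L(\mathcal I,\mathcal D_r^b)\simeq r^2f(\mathcal I,1)$.

The estimator is a weighted sum whose weights may be negative. Highly corrupted samples, which thresholding would discard, serve to cancel the outliers among the cleaner ones.

**Gaussian Mean Estimation and Linear Regression.**

**Theorem 2.** There is a universal $c>0$ such that, whenever $f=f(\mathcal I,d)\le c$,
$$\frac{f}{\min\{\sqrt d,\ \log(e+nf/d)\}}\ \lesssim\ L_{\mathsf{PAC}}(\mathcal I,\mathcal D_d^{\mathcal N})\ \lesssim\ f .$$
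The same bounds hold for $L_{\mathsf{reg}}(\mathcal I,\mathcal D(\Sigma,\sigma^2))/\sigma^2$.

For public rates, Theorems 1 and 2 imply the minimax rate theorems of [3], where the gap is $\sqrt d$.

**The Error Floor and Exact Constants.** Suppose the triples are i.i.d. copies of a fixed $(U,S,B)$. Put $t_0=\inf\{t:v(t)>0\}$ and $v_0=\lim_{t\downarrow0}v(t)$. We say an estimator has *truncated risk* at most $\rho_n$ if, for every mean and adversary, $\mathbb E[\|\hat\mu-\mu\|^2\mathbf 1_{\mathcal E}]\le\rho_n$ for some event $\mathcal E$ whose probability tends to one uniformly.

**Theorem 3.** As $n\to\infty$:

(a) $f(\mathcal I,1)\to t_0^2$. Consistent estimation over $\mathcal D_r^b$ is impossible if and only if some bounded $g$ satisfies $\mathbb E[Bg(S)\mid U]=1$ almost surely.

(b) $nL(\mathcal I,\mathcal D_r^b)\to r^2/v_0\in(0,\infty]$.

(c) Let $v_0>0$, $n/d\to\infty$ and $d/\log n\to\infty$. An estimator using $O(nd)$ operations has truncated risk $(1+o(1))\,d/(nv_0)$ over $\mathcal D_d^{\mathcal N}$, and no estimator has a smaller leading constant.

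If $S$ and $B$ are independent given $U$, the condition in (a) says that $g(S)$ is an unbiased estimator of $1/\lambda$. Parts (b) and (c) say that a sample is worth exactly $v_0$ clean samples. Against a blind adversary $g$ is a constant, so
$$v_0=\operatorname{Var}(\lambda)/\mathbb E\lambda^2 .$$
For example, let each rate be $0.6$ or $0.9$ with equal probability. If the rates are public, the error does not tend to zero. If they are secret, weights in the ratio $3:-2$ make 26 samples worth one clean sample.

**An Adversary That Probes the Sources.** Our main quantitative result measures how much the adversary must learn to undo this gain. In the *probing model* $\mathcal I_{a,k}$, the score $U_i=\lambda_i$ is uniform on $[a,1]$. The adversary makes $k$ private trial attacks on each source. That is, given $\lambda_i$, the signal $S_i\sim\mathrm{Bin}(k,\lambda_i)$ is independent of $B_i$. Define
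$$\gamma(\kappa)=\frac4\pi\int_{\min\{1,\ \pi\sqrt\kappa\}}^1\sqrt{1-s^2}\,ds .$$

**Theorem 4 (Semicircle law).** Let $m=n/d\to\infty$ and $a\to0$, with $a=m^{-o(1)}$ and $ka/\log m\to\kappa\in(0,\infty)$. Then
$$L_{\mathsf{PAC}}(\mathcal I_{a,k},\mathcal D_d^{\mathcal N})=m^{-\gamma(\kappa)+o(1)} .$$
The same holds for $L_{\mathsf{reg}}/\sigma^2$, and for $L(\mathcal I_{a,k},\mathcal D^b_r)/r^2$ with $m=n$.

The exponent falls continuously from $1$ to $0$ as $\kappa$ increases to $1/\pi^2$. Secrecy therefore gives a polynomial gain until the adversary has seen about $(\log m)/\pi^2$ successful attacks on each of the cleanest sources. Since $a$ may vanish arbitrarily slowly, the theorem also gives the exponent for fixed $a$, up to an error that tends to zero with $a$.

**Upper bound techniques.** The weights are the residuals of the least-squares problem in Definition 2. Given everything the adversary sees, the outliers are fixed while the weights are still random and independent. Only the predictable part of a weight can cause bias.

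**Lower bound techniques.** The minimizer $g$ of the same problem tells the adversary how strongly to tilt each outlier. In the probing model, this becomes an extremal problem for polynomials with bounded Bernstein coefficients. We solve it on the Fourier side, with a harmonic majorant for one direction and an explicit entire function for the other.

### 1.2 Related Works

The closest work is [3]. Comparisons of adaptive and oblivious contamination [4, 5] vary what the adversary knows about the *samples*, and semi-verified learning [6] assumes that some samples are clean. We are not aware of earlier work that varies what the adversary knows about the rates.

Negative weights are classical when all outliers are drawn independently from one distribution. For a blind adversary, the weights behind Theorem 3 are those used for mixtures with varying concentrations [7], and related corrections are used for label noise [8]. Those models do not cover adaptive outliers or partial knowledge of the rates.

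The duality between linear estimators and two-point lower bounds follows Donoho and Liu [9] and Polyanskiy and Wu [10]. Complex analysis is used on extremal problems of this kind in population recovery [10, 11]. Theorem 3(a) asks the adversary for a Bernoulli factory for a multiple of $1/\lambda$. Factories with exponentially small failure probability go back to Nacu and Peres [12], whereas Theorem 4 requires an exact exponent. Truncating a Gaussian likelihood ratio, as in Section 3.2, is familiar from realizable contamination [13, 14].

*Organization:* Sections 2, 3 and 4 prove Theorems 1, 2 and 4. Section 5 discusses limitations, and Appendix A proves Theorem 3.

## 2 Mean Estimation for Bounded Distributions

Fix $t>0$. The functions $\mathbb E[B_ig(S_i)\mid U_i]$ with $|g|\le1/t$ form a weakly compact convex subset of $L^2$. So the minimum in Definition 2 is attained at some $g_i$. Write
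$$h_i=1-\mathbb E[B_ig_i(S_i)\mid U_i],\qquad \mathbb Eh_i^2=v_i(t).$$
For a function $w_i$ of $U_i$, let $\bar w_i=\mathbb E[w_i\mid S_i,B_i]$.

Let $\mathcal G$ be the $\sigma$-field generated by $(X_j,S_j,B_j)_{j\le n}$ and the adversary's randomness. Every $Z_i$ is $\mathcal G$-measurable. Given $\mathcal G$, the $U_i$ are independent and $\mathbb E[w_i\mid\mathcal G]=\bar w_i$.

### 2.1 Upper Bound

**Lemma 1.** If $V(t)>0$, the weights $w_i=h_i/\sum_j\mathbb Eh_j$ satisfy
$$\sum_i\mathbb Ew_i=1,\qquad\sum_i\mathbb Ew_i^2\le\frac1{V(t)},\qquad\sum_i\mathbb E\big[B_i|\bar w_i|\big]\le t .$$

*Proof.* The function $1-h_i$ is the projection of $1$ onto a convex set. Hence $\mathbb E[h_iB_ig(S_i)]\le\mathbb E[h_i(1-h_i)]$ for all $|g|\le1/t$. Taking $g=t^{-1}\operatorname{sign}\mathbb E[h_i\mid S_i,B_i=1]$ gives
$$0\le\mathbb E\big[B_i|\bar h_i|\big]\le t\,(\mathbb Eh_i-v_i(t)).$$
Summing over $i$ shows that $\sum_i\mathbb Eh_i\ge V(t)$, and all three claims follow. ∎

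For public rates $h_i=(1-\lambda_i/t)_+$, which is the form of the weights in [3]. For any bounded function $\phi$,
$$\sum_iw_i\phi(Z_i)-\mathbb E_P\phi=\sum_i(w_i-\bar w_i)\phi(Z_i)+\Big(\sum_i\bar w_i\phi(X_i)-\mathbb E_P\phi\Big)+\sum_i\bar w_iB_i\big(\phi(\tilde X_i)-\phi(X_i)\big).\tag{1}$$

Let $\phi$ be the projection onto the ball of radius $r$. Given $\mathcal G$, the first term is a sum of independent centered vectors, so its second moment is at most $r^2\sum_i\mathbb E(w_i-\bar w_i)^2$. The second term is a centered sum of independent vectors, with second moment at most $r^2\sum_i\mathbb E\bar w_i^2$. It is $\mathcal G$-measurable, hence orthogonal to the first. Therefore
$$\mathbb E\|\text{sum of the first two terms}\|^2\le r^2\sum_i\mathbb Ew_i^2 .\tag{2}$$

The third term has norm at most $2r\sum_iB_i|\bar w_i|$, and this sum has mean at most $t$ and variance at most $1/V(t)$. So $\sum_iw_i\phi(Z_i)$ has mean squared error at most $10r^2(1/V(t)+t^2)$. This proves the upper bound.

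### 2.2 Lower Bound

One adversary serves for all three problems. In the next lemma, densities and $\mathbb E_0$ refer to a fixed probability measure $P_0$.

**Lemma 2.** Let $t\le2$, and let $\Psi\ge0$ satisfy $\mathbb E_0\Psi\le t/6$. There is a law $\mathbb Q$ for the observations with the following property. Suppose $P$ has density $1+\psi+\rho$, where $\mathbb E_0\psi=0$ and $|\psi|\le\Psi$. Then some adversary makes the law $\mathbb P$ of the observations satisfy
$$\mathsf{KL}(\mathbb P,\mathbb Q)\le4V(t)\,\mathbb E_0\psi^2+4n\,\mathbb E_0\rho^2 .$$

*Proof.* Let $q=1+(1+1/t)(\Psi-\mathbb E_0\Psi)$. Since $(1+1/t)\mathbb E_0\Psi\le1/2$, this is a density with $q\ge\frac12+(1+1/t)\Psi$. The adversary draws the outliers independently, with $\tilde X_i$ having density
$$q+(1-g_i(S_i))\,\psi\ \ge\ 0 .$$
The pairs $(Z_i,U_i)$ are then independent. Put $q_i=1-\lambda_i+\lambda_iq\ge\frac12$. Given $U_i$, the density of $Z_i$ is
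$$(1-\lambda_i)(1+\psi+\rho)+\lambda_iq+(\lambda_i-1+h_i)\psi=q_i+h_i\psi+(1-\lambda_i)\rho .$$
Under $\mathbb Q$, let the pairs be independent, with the same law for $U_i$ and with conditional density $q_i$ for $Z_i$. The conditional $\chi^2$-divergence of sample $i$ is at most $4h_i^2\mathbb E_0\psi^2+4\mathbb E_0\rho^2$. Now use $\mathsf{KL}\le\chi^2$, average over $U_i$, and sum. ∎

We use Fano's method in the following form.

**Lemma 3.** Suppose $M\ge2$ laws have parameters pairwise at least $\delta$ apart, and each has divergence at most $(\log M)/20$ from one law $\mathbb Q$. Then for every estimator, under one of these laws the error is at least $\delta/2$ with probability more than $1/5$.

*Proof.* The $M$ success events are disjoint, so one has $\mathbb Q$-probability at most $1/M$. If it had probability at least $4/5$ under its own law, data processing would give a divergence of at least $\frac45\log M-0.501>\frac1{20}\log M$. ∎

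### 2.3 Proving Minimax Optimality

By the definition of $f$, the choice $t^2=f(\mathcal I,d)/2$ satisfies
$$t^2V(t)\le d.\tag{3}$$
Make this choice with $d=1$. Since $v_i(2)\ge1/4$, we have $f(\mathcal I,1)\le8$, so $t\le2$.

Let $P_0$ be the law of $rxe_1$, where $x$ is a uniform sign. Consider the two densities $1\pm tx/12$. By Lemma 2 with $\Psi=t/12$ and $\rho=0$, both divergences are at most $1/36<(\log2)/20$. The two means are $rt/6$ apart. Lemma 3 gives $L\gtrsim r^2t^2$, which completes the proof of Theorem 1. ∎

## 3 Gaussian Mean Estimation and Linear Regression

After whitening and rescaling, the regression model $P_\theta$ is $x\sim\mathcal N(0,I_d)$, $y\mid x\sim\mathcal N(\theta^\top x,1)$, with Euclidean loss. In the mean model, $P_\theta$ is the law of $x\sim\mathcal N(\theta,I_d)$, and we set $y=1$.

### 3.1 Upper Bound

We apply Yatracos's minimum distance method [15] with the weights of Lemma 1. Let $\mathcal F$ consist of the indicators of the sets $\{dP_\theta/dP_{\theta'}>1\}$. In the mean model these sets are half-spaces. In regression they are positivity sets of products of two linear forms. In both cases the VC dimension is $O(d)$.

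Dudley's entropy bound (see [3, Lemma 2] for the weighted form) states that, for fixed points $z_i$, real numbers $a_i$ and independent uniform signs $\varepsilon_i$,
$$\mathbb E\sup_{\phi\in\mathcal F}\Big|\sum_i\varepsilon_ia_i\phi(z_i)\Big|\lesssim\sqrt d\,\|a\|_2 .$$

Let $\Delta(\theta')=\sup_{\phi\in\mathcal F}|\sum_iw_i\phi(Z_i)-\mathbb E_{P_{\theta'}}\phi|$, and let $\theta$ be the true parameter. Symmetrize the first term of (1) conditionally on $\mathcal G$, and the second term unconditionally. The third term is at most $\sum_iB_i|\bar w_i|$ in absolute value. Lemma 1 then gives
$$\mathbb E\Delta(\theta)\lesssim\sqrt{d/V(t)}+t .$$

Choose $t$ with $d/V(t)+t^2\le2f$, and let $\hat\theta$ minimize $\Delta$ to within $t$. Then $\mathsf{TV}(P_{\hat\theta},P_\theta)\le2\Delta(\theta)+t$. By Markov's inequality this is $O(\sqrt f)$ with probability at least $4/5$.

For parameters at distance $s$, the total variation distance is $2\Phi(s/2)-1$ in the mean model and $\frac2\pi\arctan(s/2)$ in regression. So if $f\le c$ with $c$ small, $\|\hat\theta-\theta\|^2\lesssim f$ on the same event.

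### 3.2 Lower Bound and Minimax Rate

Take $t^2=f/2$. We will choose a dimension $D\le d$ and a number $\alpha\ge1$, and set $\delta=c_1t/\alpha$ for a small universal $c_1$. By the Gilbert–Varshamov bound, the sphere of radius $\delta$ in the first $D$ coordinates contains at least $\max\{2,e^{D/8}\}$ points at mutual distance at least $\delta$.

For such a point $\theta$, put $u=\theta^\top x/\delta$ and $\Lambda=dP_\theta/dP_0$. Under $P_0$, $u$ is standard normal. Moreover, $\log\Lambda$ equals $\delta u-\delta^2/2$ in the mean model and $\delta yu-\delta^2u^2/2$ in regression. Hence for any function $A=A(x)\ge1$,
$$|\Lambda-1|\le\Psi_A:=e^{\delta A|y|}-1+\delta^2A^2/2\qquad\text{on }\{|u|\le A\}.$$
If $A$ has sub-Gaussian norm $O(\alpha)$, then $A|y|/\alpha$ has bounded sub-exponential norm. For small $c_1$ it follows that $\|\Psi_A\|_{L^4(P_0)}\lesssim\delta\alpha$. The same estimate with $A=1+|u|$ gives $\|\Lambda-1\|_{L^4(P_0)}\lesssim\delta$.

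Let $\psi$ and $\rho$ be the $P_0$-centered versions of $(\Lambda-1)\mathbf 1\{|u|\le A\}$ and $(\Lambda-1)\mathbf 1\{|u|>A\}$. Then $\Lambda=1+\psi+\rho$ and $|\psi|\le\Psi:=\Psi_A+\mathbb E_0\Psi_A$, with $\mathbb E_0\Psi\le t/6$ for small $c_1$. By Cauchy–Schwarz,
$$\mathbb E_0\psi^2\lesssim\delta^2,\qquad\mathbb E_0\rho^2\lesssim\delta^2P_0(|u|>A)^{1/2}.$$

We use two choices, and in neither does $\Psi$ depend on $\theta$.

1. Take $D=d$ and $A=\alpha=2\sqrt{\log(e+nf/d)}$. Then $n\mathbb E_0\rho^2\lesssim\delta^2d/f$.
2. Take $D=\lceil\sqrt d\rceil$, $\alpha=\sqrt D$ and $A=1+\|(x_1,\dots,x_D)\|$. Then $\rho=0$. This choice of dimension comes from [3].

In both cases, Lemma 2 and (3) bound every divergence by $O(\delta^2d/t^2)=O(c_1^2d/\alpha^2)=O(c_1^2D)$. For small $c_1$, Lemma 3 gives the lower bound $\delta^2/4\simeq f/\alpha^2$. This proves Theorem 2. ∎

## 4 An Adversary That Probes the Sources

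In the probing model, $f=\inf_t\{1/(mv(t))+t^2\}$. We have $v(t)\ge\mathbb E(1-\lambda/t)_+^2$, so $v(4a)\ge a/4$ and $f\to0$. Theorem 2 therefore applies, and its gap is $m^{o(1)}$. To prove Theorem 4, it remains to show that
$$f=m^{-\gamma+o(1)},\qquad\gamma=\gamma(\kappa).$$

Set
$$\ell=\log m,\quad K=k+1,\quad T=2\arcsin\sqrt a,\quad R=\sqrt{(K+\ell)\ell},\quad x=\frac{\pi TR}{2\ell}.$$
The hypotheses give $\ell/K\to0$ and $x\to\pi\sqrt\kappa$. They also show that $K$, $R$ and $1/T$ are $m^{o(1)}$.

The residuals in Definition 2 are the polynomials
$$1-\lambda\sum_{j=0}^kg(j)\binom kj\lambda^j(1-\lambda)^{k-j}.\tag{4}$$
Let $\|\cdot\|$ denote the $L^2$ norm for the uniform law on $[a,1]$. For complex $\lambda$, put $\omega(\lambda)=|\lambda|+|1-\lambda|\ge1$. The substitution $\lambda=\sin^2(\zeta/2)$ maps $[T,\pi]$ onto $[a,1]$ and satisfies
$$\omega(\sin^2(\zeta/2))=\cosh(\operatorname{Im}\zeta).\tag{5}$$

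Both directions use the following function of a real variable $z$:
$$J(z)=\frac4\pi\int_0^x\sqrt{(1-s^2-z^2)_+}\,ds .$$
Comparison with the area of a quarter disc gives
$$J(z)\le(1-z^2)_+,\quad\text{with equality when }z^2\ge1-x^2.\tag{6}$$
Also $J(z)\le J(0)=1-\gamma+o(1)$.

### 4.1 Upper Bound

We may assume $\kappa<1/\pi^2$, since otherwise $\gamma=0$. Then $x<1$ for large $m$.

**Proposition 1.** Let $p$ be a polynomial of degree at most $K$, with $|p|\le2\omega^K$ on $\mathbb C$ and $\|p\|\le m^{-1/2}$. Then $|p(0)|\le m^{-\gamma/2+o(1)}$, uniformly in $p$.

*Proof.* Let $\varphi(\zeta)=p(\sin^2(\zeta/2))e^{-\ell\zeta^2/2}$. By (5) and $\cosh y\le e^{y^2/2}$,
$$|\varphi(\theta+iy)|\le2e^{(K+\ell)y^2/2}e^{-\ell\theta^2/2}.$$
In $\hat\varphi(\xi)=\int\varphi(\theta)e^{-i\xi\theta}d\theta$, shift the contour to $y=-\xi/(K+\ell)$. This gives
$$|\hat\varphi(Rz)|\lesssim m^{-z^2/2}\qquad(z\in\mathbb R).\tag{7}$$

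Expanding $p$ in Legendre polynomials and applying Cauchy–Schwarz gives $\max_{[a,1]}|p|\le(K+1)\|p\|$. Use this for $T\le|\theta|\le\pi$, and use $|p|\le2$ on $[0,1]$ for $|\theta|>\pi$. We obtain $\int_{|\theta|>T}|\varphi|\le m^{-1/2+o(1)}$. So the entire function
$$F(\xi)=\int_{-T}^T\varphi(\theta)e^{-i\xi\theta}\,d\theta$$
is within $m^{-1/2+o(1)}$ of $\hat\varphi$ on the real line. By (7), uniformly in real $z$,
$$\tfrac2\ell\log|F(Rz)|\le-1+(1-z^2)_++o(1).\tag{8}$$
For complex $z$ we have $|F(Rz)|\le4Te^{TR|\operatorname{Im}z|}$.

Let $\Omega$ be the plane with the two real rays $\{z\in\mathbb R:z^2\ge1-x^2\}$ removed. With the principal square root,
$$H(z)=\frac4\pi\int_0^x\sqrt{1-s^2-z^2}\,ds$$
is analytic on $\Omega$. Its real part is continuous on $\mathbb C$ and equals $J$ on $\mathbb R$.

The quantity $2(\operatorname{Re}\sqrt w)^2=|w|+\operatorname{Re}w$ does not decrease when a positive number is added to $w$. Hence $\operatorname{Re}\sqrt{1-s^2-z^2}\ge|\operatorname{Im}z|$, and
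$$\operatorname{Re}H(z)\ge\tfrac{4x}\pi|\operatorname{Im}z|=\tfrac2\ell TR|\operatorname{Im}z| .$$

It follows that
$$u(z)=\tfrac2\ell\log|F(Rz)|+1-\operatorname{Re}H(z)$$
is subharmonic and bounded above on $\Omega$. By (6) and (8), it is at most $o(1)$ on the two rays. The extended maximum principle [16, Theorem 3.6.9] says that for a subharmonic function bounded above, on a domain with non-polar boundary, a polar set of boundary points may be ignored. Ignoring the point $\infty$, we conclude that $u\le o(1)$ everywhere.

Since $J\le J(0)$, we get $|F|\le m^{-\gamma/2+o(1)}$ on $\mathbb R$, and the same bound holds for $\hat\varphi$. Finally,
$$p(0)=\varphi(0)=\frac R{2\pi}\int\hat\varphi(Rz)\,dz.$$
Use the bound just proved for $|z|\le1$, and (7) for $|z|>1$. ∎

Fix $0<\eta<\gamma/2$ and let $t=m^{-\gamma/2+\eta}$. Let $p$ be $t$ times the optimal residual (4). Then $p(0)=t$, $\|p\|^2=t^2v(t)$ and $|p|\le t+|\lambda|\omega^k\le2\omega^K$. For large $m$, Proposition 1 forces $t^2v(t)>1/m$, so $f\le2t^2$. Since $\eta$ is arbitrary, $f\le m^{-\gamma+o(1)}$.

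### 4.2 Lower Bound

**Proposition 2.** For every fixed $\eta>0$, there is a real polynomial $p$ of degree at most $K$ with
$$p(0)\ge m^{-\gamma/2-\eta-o(1)},\qquad\|p\|\le m^{-1/2+o(1)},\qquad|p|\le m^{o(1)}\omega^K\ \text{ on }\mathbb C .$$

*Proof.* Fix an integer $M>\pi\sqrt\kappa/\eta$. Let $\tau=T/(2M)$ and $b_l=\sqrt{(1-(lx/M)^2)_+}$. Define
$$F(\xi)=m^{-1/2}\Big(\frac{\sin\tau\xi}{\tau\xi}\Big)^2\prod_{l=1}^{M-1}\cos^2\Big(\tau\sqrt{\xi^2-R^2b_l^2}\Big).$$
The cosines are the limiting Dolph–Chebyshev patterns of antenna theory [17]. The function $F$ is even, entire of exponential type $T$, and nonnegative on $\mathbb R$.

At $\xi=Rz$ with $z$ real, the $l$-th factor is at most $\exp\big(2\tau R\sqrt{(b_l^2-z^2)_+}\big)$, where $2\tau R=\frac\ell2\cdot\frac4\pi\cdot\frac xM$. The integrand of $J$ is nonincreasing in $s$, so the product of these factors is at most $m^{J(z)/2}$. By (6),
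$$F(\xi)\le e^{-\xi^2/(2(K+\ell))}\ \ (|\xi|\le R),\qquad F(\xi)\le m^{-1/2}(\tau\xi)^{-2}\ \ (|\xi|>R).\tag{9}$$
At zero, the inequality $\cosh y\ge e^y/2$ and the opposite Riemann sum comparison give
$$F(0)\ge4^{-M}m^{(J(0)-1)/2-2x/(\pi M)}\ge m^{-\gamma/2-\eta-o(1)}.$$

Define $p$ by
$$p(\sin^2(\zeta/2))=\sum_{j\in\mathbb Z,\ |j|\le R}F(j)\cos j\zeta .$$
It has degree at most $R\le K$, and $p(0)\ge F(0)$.

By the Paley–Wiener theorem, the Fourier transform of $F$, which is continuous, vanishes outside $(-T,T)$. Poisson summation then gives $\sum_{j\in\mathbb Z}F(j)\cos j\theta=0$ for $T\le\theta\le\pi$. Hence, on $[a,1]$,
$$|p|\le\sum_{|j|>R}F(j)\le4m^{-1/2}\tau^{-2}=m^{-1/2+o(1)}.$$

It remains to bound the growth of $p$. For $|s|\le1$, the weighted AM–GM inequality gives $\cosh y\ge e^{sy-I(s)}$, where
$$I(s)=\tfrac{1+s}2\log(1+s)+\tfrac{1-s}2\log(1-s)\le s^2/2+s^4.$$
So $|\cos j\zeta|\le e^{KI(j/K)}\cosh^K(\operatorname{Im}\zeta)$. For $|j|\le R$,
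$$KI(j/K)-\frac{j^2}{2(K+\ell)}\le\frac{\ell^2}{2K}+\frac{R^4}{K^3}=o(\ell).$$
Together with (5) and (9), this gives $|p|\le(2R+1)e^{o(\ell)}\omega^K$. ∎

### 4.3 Completing the Proof

We now turn $p$ into a function $g$ for the adversary. Let $\Gamma=m^{o(1)}$ satisfy $|p|\le\Gamma\omega^K$, and write $p(\lambda)=\sum_{j=0}^Kc_j\binom Kj\lambda^j(1-\lambda)^{K-j}$. Then
$$\Big|\sum_jc_j\binom Kjz^j\Big|=\Big|(1+z)^Kp\Big(\frac z{1+z}\Big)\Big|\le\Gamma(1+|z|)^K .$$
Cauchy's estimate on $|z|=s/(1-s)$ gives $|c_j|\binom Kjs^j(1-s)^{K-j}\le\Gamma$ for all $s\in(0,1)$. Integrating over $s$ yields $|c_j|\le(K+1)\Gamma$.

The polynomial $p/p(0)$ has the form (4), with
$$g(j)=\frac{K\,(c_0-c_{j+1})}{(j+1)\,p(0)} .$$
This $g$ is admissible for $t=p(0)/(2K(K+1)\Gamma)$, so $v(t)\le\|p\|^2/p(0)^2$. Since $v$ is nondecreasing,
$$f\ge\min\Big\{t^2,\frac1{mv(t)}\Big\}\ge p(0)^2m^{-o(1)}\ge m^{-\gamma-2\eta-o(1)}.$$
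As $\eta$ is arbitrary, Theorem 4 follows. ∎

## 5 Discussion and Future Work

Discarding the most corrupted samples is rate-optimal for bounded distributions when the rates are public [3]. When they are secret, the same samples can remove the error floor altogether.

This gain requires accurate rates. Thresholding needs only upper bounds on them, while cancellation uses their values. Against a blind adversary, the weights $1-\lambda\,\mathbb E\lambda/\mathbb E\lambda^2$ tolerate an unknown common factor in the rates, but we have not analyzed other errors.

Two further problems remain. We have not closed the logarithmic gap in Theorem 2, although it is at most $\log(e+1/v_0)$ for i.i.d. triples with $v_0>0$. We also do not have the exact probing exponent when $a$ is a fixed constant.

## A The Error Floor and Exact Constants: Proofs

Since $V(t)=nv(t)$, the quantity $f(\mathcal I,1)$ decreases to $t_0^2$. The minimum in Definition 2 is attained, so $t_0>0$ exactly when some bounded $g$ has zero residual. With Theorem 1, this proves part (a).

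### A.1 Upper Bounds

Assume $v_0>0$. Let $h(U)$ be the residual of $1$ after orthogonal projection onto the closure of $\{\mathbb E[Bg(S)\mid U]:g\text{ bounded}\}$. Then $\mathbb Eh=\mathbb Eh^2=v_0$ and $B\bar h=0$ almost surely. On a block of indices $I$ we use the weights $w_i=h(U_i)/(|I|v_0)$. Evaluating $h$ counts as one operation.

With $I=[n]$, the third term of (1) vanishes. Then (2) gives $L\le r^2/(nv_0)$, the upper bound in (b).

For (c), let $r=\sqrt d+2\sqrt{\log n}=(1+o(1))\sqrt d$. By Gaussian concentration, the event $\mathcal E_0=\{\max_i\|X_i-\mu\|\le r\}$ has probability at least $1-1/n$. Split the indices into two blocks $I_1,I_2$ of size $\lceil\sqrt n\rceil$ and a remaining block $I_3$.

*A rough center.* For each $j\le n^{1/4}$, compute $\sum_{i\in I_1}w_i\mathbf 1\{\|Z_i-Z_j\|\le2r\}$. Let $z_1$ be a point $Z_j$ maximizing this sum.

By Chebyshev's inequality and a union bound, with probability $1-o(1)$ all these sums are within $1/4$ of their conditional means given $\mathcal G$. Only clean indices contribute to those means. On $\mathcal E_0$, the conditional mean is $0$ if $\|Z_j-\mu\|>3r$. If $Z_j$ is clean, it is $\sum_{I_1}\bar w_i$, which tends to $1$ in probability. Since $v_0>0$ implies $\Pr[B=0]>0$, some candidate is clean with probability $1-o(1)$. Hence $\|z_1-\mu\|\le3r$ with probability $1-o(1)$.

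*Refining a center.* Suppose $z$ was computed without the scores in $I$, and let $\mathcal E=\mathcal E_0\cap\{\|z-\mu\|\le s\}$. Let $Y_i$ be the projection of $Z_i$ onto the ball of radius $r+s$ about $z$, and put $z'=z+\sum_Iw_i(Y_i-z)$. On $\mathcal E$ no clean point is moved, so
$$z'-\mu=\sum_I(w_i-\bar w_i)(Y_i-z)+\Big[\sum_I\bar w_i(X_i-\mu)+\Big(\sum_I\bar w_i-1\Big)(\mu-z)\Big].$$

Condition on $\mathcal G$ and on the scores outside $I$. This fixes $\mathcal E$, the $Y_i$ and the bracket, while the first sum still has independent centered terms. By Minkowski's inequality, the bracket has second moment on $\mathcal E$ at most $(\sqrt d+s)^2\sum_I\mathbb E\bar w_i^2$. As in (2),
$$\mathbb E\big[\|z'-\mu\|^2\mathbf 1_{\mathcal E}\big]\le\frac{(r+s)^2}{|I|v_0}.$$

Apply this step to $z_1$ with the block $I_2$ and $s=3r$. By Markov's inequality, the result $z_2$ is within $rn^{-1/8}$ of $\mu$ with probability $1-o(1)$. Apply it again to $z_2$ with the block $I_3$ and $s=rn^{-1/8}$. The output has truncated risk $(1+o(1))d/(nv_0)$, and the whole procedure takes $O(nd)$ operations.

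### A.2 Lower Bounds

We use the van Trees inequality [18] with a product $\cos^2$ prior. Suppose that one observation from a regular family indexed by $[-b,b]^D$ has Fisher information of trace at most $D\mathsf J$ throughout the cube. Then every estimator based on $n$ i.i.d. observations has maximal mean squared error at least
$$\frac{D}{n\mathsf J+\pi^2/b^2}.$$
Take $b=C/\sqrt n$. Fix $t>0$, and now let $g$ and $h$ be the minimizer and residual for $v(t)$. Both are bounded.

For (b), use the measure $P_0$ of Section 2.3. Take clean density $1+\theta x$ and outlier density $1+(1-g(S))\theta x$. These are valid for $|\theta|\le b$ and large $n$. Given $U$, the sample has density $1+\theta hx$, so the Fisher information is $\mathbb E[h^2/(1-\theta^2h^2)]=v(t)+o(1)$. The mean is $r\theta e_1$, so
$$\liminf_n nL\ge\frac{r^2}{v(t)+\pi^2/C^2}.$$
Let $C\to\infty$ and $t\to0$.

For (c), the adversary sets $\tilde X_i=X_i-g(S_i)\mu$. Then $Z=G\mu+\xi$, where $G=1-Bg(S)$ is bounded, $\mathbb E[G\mid U]=h$, and $\xi$ is an independent standard Gaussian vector. The score function for $\mu$ is $\mathbb E[G\xi\mid U,Z]$.

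The component $\xi_\perp$ orthogonal to $\mu$ is observed, and it is independent of $G$, $U$ and the remaining component. So the corresponding part of the score function is $\hat G\xi_\perp$, where $\hat G=\mathbb E[G\mid U,\mu^\top Z]$. The Fisher information therefore has trace at most
$$(d-1)\mathbb E\hat G^2+\mathbb EG^2.$$

The quantity $\mathbb E\hat G^2$ depends only on $\|\mu\|$. By Bayes' formula and dominated convergence, it tends to $\mathbb Eh^2=v(t)$ as $\|\mu\|\to0$. On the cube we have $\|\mu\|\le C\sqrt{d/n}\to0$, and also $d\to\infty$. So we may take $\mathsf J=v(t)+o(1)$.

If an estimator has truncated risk at most $\rho_n$, its projection onto the cube has mean squared error at most $\rho_n+o(d/n)$ there. Hence
$$\liminf_n \frac{n\rho_n}{d}\ge\frac1{v(t)+\pi^2/C^2}.$$
Letting $C\to\infty$ and $t\to0$ completes the proof of Theorem 3. ∎
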